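\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newcommand{\R}{\mathbf R}
\newcommand{\C}{\mathbf C}
\newcommand{\E}{\mathbb E}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\eps}{\varepsilon}
\newcommand{\e}{\mathsf e}
\newcommand{\cB}{\mathcal B}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cN}{\mathcal N}
\newcommand{\cR}{\mathcal R}
\newcommand{\cT}{\mathcal T}
\newcommand{\cV}{\mathcal V}
\newcommand{\cZ}{\mathcal Z}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\title{The most favorable design for linear least squares,\\ at every aspect ratio}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In random-design linear regression with $n$ samples in dimension $d$, the minimax excess risk is a functional of the law of the covariates. Mourtada proved that it is at least $\sigma^2d/(n-d+1)$, while Gaussian covariates give $\sigma^2d/(n-d-1)$. We find its exact minimum. For every $\gamma<1$, all large $n$ and all $d\le\gamma n$, the minimum is attained by the uniform law on the sphere, uniquely up to signs and linear changes of variables. A sample size of $(1+o(1))d$ thus suffices, and competing laws need only have second moments. The proof writes the risk as an integral against a complex Monge--Amp\`ere measure. It then combines convexity along geodesics of plurisubharmonic functions with an inequality derived from infinitesimal rotations of the sample points.
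\end{abstract}

\section{Introduction}

Let $X$ be a random vector in $\R^d$ such that $\Sigma=\E[XX^\top]$ is finite and invertible. Let $Y$ satisfy $\E[Y|X]=\langle\beta^*,X\rangle$ and $\mathrm{Var}(Y|X)\le\sigma^2$, with $\sigma>0$. An estimator $\widehat\beta_n$, computed from $n$ independent copies of $(X,Y)$, has excess risk $\|\Sigma^{1/2}(\widehat\beta_n-\beta^*)\|^2$. Fix the law of $X$, and let $\beta^*$ and the noise vary. By \cite[Theorem~1 and Proposition~1]{M}, the minimax expected excess risk is $\sigma^2F_n(\mu)$, where $\mu$ is the law of $\Sigma^{-1/2}X$ and
\[
F_n(\mu)=\E\tr(S_n^{-1}),\qquad S_n=\sum_{i=1}^nX_iX_i^\top,\qquad X_i\sim\mu\text{ independent}.
\]
The trace is infinite when $S_n$ is singular. The law $\mu$ is \emph{isotropic}: $\int xx^\top d\mu=I_d$.

The best distribution-free lower bound on the risk is therefore $\sigma^2\inf_\mu F_n(\mu)$. Let $\nu$ be the uniform law on the sphere of radius $\sqrt d$. For $n\ge d+2$,
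\begin{equation}\label{known}
\frac d{n-d+1}\le\inf_\mu F_n(\mu)\le F_n(\nu)\le\frac d{n-d-1}.
\end{equation}
The first inequality is \cite[Corollary~1]{M}. The last quantity is the Gaussian value \cite{BF}, which dominates $F_n(\nu)$ by Jensen's inequality in the squared norms. This does not identify the infimum. A design that is not rotation invariant might do better than $\nu$, for instance by correlating its norm with its direction. Nor can an asymptotic expansion settle the question, since competitors come arbitrarily close to $\nu$.

\subsection{Summary of contributions}

\begin{enumerate}
\item We prove that $\inf_\mu F_n(\mu)=F_n(\nu)$ when $n$ is large and $d/n$ is bounded away from $1$, and we find all cases of equality (Theorem~\ref{main}). The ratio $d/n$ is not required to be small.
\item For every limiting ratio $\gamma\in(0,1)$, we bound $F_n(\mu)-F_n(\nu)$ from below by a discrepancy between $\mu$ and $\nu$, with no additive error (Theorem~\ref{stab}).
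\item The main tool is a comparison inequality between an arbitrary design and the spherical one (Proposition~\ref{comp}).
\end{enumerate}

\subsection{Related work}

The closest work is \cite{M}. Besides the lower bound in \eqref{known}, it shows that leverage scores must concentrate when $F_n(\mu)$ tends to $\gamma/(1-\gamma)$. El Hanchi, Maddison and Erdogdu \cite{EME} extend its minimax analysis to quantiles of the risk. Optimization over the law of independent vectors is studied by Tan \cite{T} for moments of inner products, and by Bilyk et al.\ \cite{Bi} for powers of volumes. We know of no published determination of $\inf_\mu F_n(\mu)$ in the range considered here.

Several ingredients are borrowed. The expected determinant formula behind Lemma~\ref{rep} is classical; see \cite{DWH} for its use in regression. The positivity in Lemma~\ref{rot} is akin to the log-concavity results of \cite{ALOV} for fractional powers of determinants. Geodesics of K\"ahler potentials are due to Mabuchi, Semmes and Donaldson, and we follow Berndtsson's account \cite{Be}. The convexity of the risk along them is an analogue of Chen's result for the $J$-functional \cite{C}. Averaging subsolutions over automorphisms is an idea of Bedford and Taylor \cite{BT}, applied to geodesics by Berman \cite{B}. Weighted energies appear in \cite{BW}, and the disintegration in Lemma~\ref{energy} is of Duistermaat--Heckman type \cite{DH}.

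\paragraph{Notation.}
For $v\in\C^d$ and $x\in\R^d$ we write
\[
z=v\cdot x=\sum_jv_jx_j,\qquad\rho=\|v\|^2,\qquad R=\|x\|^2/d.
\]
For $u:\C^d\to\R$, let $\nabla u=2\bar\partial u$ be the real gradient, $Hu=(\partial_j\bar\partial_ku)$ the complex Hessian, and $\Delta u=\tr Hu$. Put
\[
Du(v)=\tfrac d{ds}u(e^{s/2}v)\big|_{s=0},\qquad\cG=\Delta/d+D.
\]
The adjoint of $\cG$ is $\cG^*=\Delta/d-D-d$. A function is \emph{circular} if it is invariant under $v\mapsto e^{i\vartheta}v$, and ``psh'' means plurisubharmonic. Integrals with no measure indicated are Lebesgue integrals on $\C^d$. Matrix norms are operator norms.

\section{The exact distribution-free lower bound}

\subsection{Optimality of spherical covariates}

\begin{theorem}\label{main}
For every $\gamma<1$ there is $n_0$ with the following property. If $n\ge n_0$ and $d\le\gamma n$, then every isotropic law $\mu$ on $\R^d$ satisfies
\[
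F_n(\mu)\ge F_n(\nu).
\]
Equality holds if and only if a vector of law $\mu$, multiplied by an independent uniform sign, has law $\nu$.
\end{theorem}

For $d=1$ this is Jensen's inequality, so we assume $d\ge2$. We may also assume $F_n(\mu)<\infty$, and do so throughout.

\subsection{Connection with Monge--Amp\`ere measures}

Let $\e(z)=\int_0^{|z|^2}(1-e^{-s})s^{-1}ds$, and define
\[
u_\mu(v)=\int\e(z)\,d\mu,\qquad\phi_\mu(v)=\int e^{-|z|^2}d\mu,\qquad M_\mu(v)=\int xx^\top e^{-|z|^2}d\mu.
\]
Also put $m_\mu(v)=v^*M_\mu(v)v$. Given $S_n$, let $V$ be a circular complex Gaussian vector with covariance $S_n^{-1}$. Up to scale, its real and imaginary parts are the least squares errors for two independent draws of Gaussian noise.

\begin{lemma}\label{rep}
\textup{(i)} The function $u_\mu$ is $C^2$, with $Du_\mu=1-\phi_\mu$ and $Hu_\mu=M_\mu\succ0$. Its real Hessian is uniformly continuous and has norm at most $2$. The function $u_\mu-\log(1+\rho)$ is bounded.

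\textup{(ii)} The vector $V$ has density
\[
P_{\mu,n}=\frac{n!}{\pi^d(n-d)!}\,\phi_\mu^{\,n-d}\det M_\mu.
\]
Moreover $F_n(\mu)=\int\rho P_{\mu,n}$ and $\phi_\mu(V)\sim\mathrm{Beta}(n-d+1,d)$.

\textup{(iii)} Given $S_n$, and with $\alpha=x^\top S_n^{-1}x$,
\[
\E e^{-|V\cdot x|^2}=\frac1{1+\alpha},\quad\E\,\e(V\cdot x)=\log(1+\alpha),\quad\E\big[\|V\|^2e^{-|V\cdot x|^2}\big]=\frac{\tr(S_n+xx^\top)^{-1}}{1+\alpha}.
\]
\end{lemma}

\begin{proof}
We have $\e_{z\bar z}=e^{-|z|^2}$, and the real Hessian of $\e$ is Lipschitz with norm at most $2$. Together with isotropy, this gives the claims on derivatives. For a real unit vector $\theta$,
\[
\mu(|\theta\cdot x|\le r)^n\le\mathbb P\big(\lambda_{\min}(S_n)\le nr^2\big)\le nr^2F_n(\mu).
\]
Hence $\int\log|z|\,d\mu$ is bounded below on $\{\rho=1\}$. Since $0\le\e(z)-\log(1+|z|^2)\le1$, this and Jensen's inequality complete (i).

The density of $V$ is $\pi^{-d}\E[\det(S_n)e^{-v^*S_nv}]$. The Cauchy--Binet formula splits this expectation into $\binom nd$ terms, each equal to $\phi_\mu^{n-d}\,d!\det M_\mu$. The identities $\int P_{\mu,n+j}=1$ then give the moments of $\phi_\mu(V)$. Part (iii) consists of Gaussian integrals.
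\end{proof}

From now on, the index $0$ refers to $\nu$ and the index $1$ to $\mu$. Thus $P_0=P_{\nu,n}$ and $P_1=P_{\mu,n}$. Set
\[
\eta=u_1-u_0,\qquad\chi(v)=\int(R-1)e^{-|z|^2}d\mu,\qquad\cV=\int\min\{(R-1)^2,|R-1|\}\,d\mu.
\]
Then $\cG u_0=1$ and $\cG u_1=1+\chi$.

We record two facts about $\nu$. Given $v$, choose an orthonormal basis of $\R^d$ diagonalizing $\re(vv^*)$. Then $|z|^2=\sum\rho_jx_j^2$, with $\rho_j=|v_j|^2$ and $\rho_j=0$ for $j\ge3$. Let $\E_v$ denote the expectation under $e^{-|z|^2}\nu/\phi_0$, so that $M_0/\phi_0$ is diagonal with entries $a_j=\E_vx_j^2$. Integration by parts on the sphere reads
\[
(d-1)\int x_jf\,d\nu=\int(d\,\partial_jf-x_j\,x\cdot\nabla f)\,d\nu.
\]
Taking $f=x_je^{-|z|^2}$ gives
\begin{equation}\label{stein}
a_j(1+2\rho_j)=1+\tfrac2d\E_v[x_j^2|z|^2],\qquad\text{hence}\qquad\phi_0\tr M_0^{-1}\le d+2\rho.
\end{equation}
Next, comparing with the Gaussian law by Jensen's inequality,
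\begin{equation}\label{gauss}
\phi_0\le g:=\sqrt{c_1c_2}\le(1+2\rho)^{-1/2},\qquad c_j:=(1+2\rho_j)^{-1}.
\end{equation}

\subsection{Stability of the minimizer}

The next theorem, which is the heart of the paper, has the same hypotheses as \cite[Corollary~2]{M}.

\begin{theorem}\label{stab}
Let $d=d_n$ and $\mu=\mu_n$ satisfy $d/n\to\gamma\in(0,1)$ and $F_n(\mu)\to\gamma/(1-\gamma)$, along a sequence of values of $n$. There is $c>0$, depending only on $\gamma$, such that for all large $n$ in the sequence,
\[
F_n(\mu)-F_n(\nu)\ge c\Big(\cV+\int\|\nabla\eta\|^2P_0\Big).
\]
\end{theorem}

Small ratios are easier, and are covered by the following statement.

\begin{proposition}\label{small}
There is an absolute constant $\eps_0>0$ such that $d\le\eps_0n$ implies
\[
F_n(\mu)-F_n(\nu)\ge\frac1{320}\int\|\nabla\eta\|^2P_0.
\]
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{main}]
If $\nabla\eta\equiv0$, then $\phi_1=\phi_0$, so $(\theta\cdot x)^2$ has the same law under $\mu$ and $\nu$ for every $\theta\in\R^d$. By the Cram\'er--Wold theorem, the symmetrization of $\mu$ is $\nu$. For such laws, $F_n(\mu)=F_n(\nu)$.

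If the theorem failed, there would thus be a sequence with $n\to\infty$, $d\le\gamma n$, $F_n(\mu)\le F_n(\nu)$ and $\nabla\eta\not\equiv0$. By Proposition~\ref{small}, we may assume that $d/n$ converges to a point of $[\eps_0,\gamma]$. Then \eqref{known} and Theorem~\ref{stab} give a contradiction.
\end{proof}

\paragraph{Idea of the proof.}
We join $u_0$ to $u_1$ by a geodesic, with initial velocity $\eta-w$ where $w\ge0$. Convexity bounds $F_n(\mu)-F_n(\nu)$ from below by a first variation at $u_0$, plus a fixed multiple of $\int wP_0$. The equation $\cG u_0=1$ provides a Lagrange multiplier that removes most of the first variation.

Two errors remain, and they are small only when $d/n$ is. The first arises because $\nu$ is invariant under real rotations but not complex ones. The second is the covariance between the norm and the leverage of a point. We cancel both by applying a separate inequality, Lemma~\ref{rot}, to a suitable fraction of the risk.

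\section{A comparison inequality}

\subsection{Energy and geodesics}

Let $\omega$ be the Fubini--Study form on $\C\mathbf P^{d-1}$, so that $\varphi$ is $\omega$-psh when $\varphi+\log\rho$ is psh on $\C^d\setminus\{0\}$. A family of functions indexed by $t\in(0,1)$ is a \emph{subgeodesic} if it is jointly psh (or $\omega$-psh) when $t$ is viewed as the real part of a complex variable.

A bounded $\omega$-psh function $\varphi$ has an energy $E(\varphi)$ and a Monge--Amp\`ere probability measure $\mathrm{MA}(\varphi)$, proportional to $(\omega+dd^c\varphi)^{d-1}$. We use the following facts. For (a)--(c) see \cite[Sections~2.2 and~2.4]{Be}; (d) is Kiselman's minimum principle \cite{K}.
\begin{enumerate}
\item[(a)] $E(\varphi')-E(\varphi)\le\int(\varphi'-\varphi)\,\mathrm{MA}(\varphi)$. In particular, $E$ is nondecreasing and $1$-Lipschitz for the uniform norm.
\item[(b)] $E$ is convex along bounded subgeodesics.
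\item[(c)] Any two bounded $\omega$-psh functions $\varphi_0,\varphi_1$ are joined by a subgeodesic along which $E$ is affine. It is Lipschitz in $t$ with constant $\sup|\varphi_1-\varphi_0|$.
\item[(d)] If $U(\cdot,\zeta)$ is jointly psh and independent of $\operatorname{Im}\zeta$, then $\inf_{\zeta\in\C}U(\cdot,\zeta)$ is psh or identically $-\infty$.
\end{enumerate}

Call $U:\C^d\to\R$ a \emph{potential} if it is circular and psh, and $U-\log(1+\rho)$ is bounded below. For $s\in(0,1)$ and $v\ne0$, set
\[
U^s(v)=\inf_{r>0}\{U(rv)-s\log r^2\}.
\]
By (d), $U^s/s-\log\rho$ is a bounded $\omega$-psh function, and this operation preserves subgeodesics.

Let $\Omega:[0,1]\to\R_+$ be smooth and vanish near $0$. Put $W(s)=\frac{n!}{\pi^d(n-d)!}s^{n-d}\Omega(s)$, extended by $0$ to $s<0$, and define
\[
Q[U]=W(1-DU)\det HU,\qquad\cE(U)=\frac{\pi^d}{(d-1)!}\int_0^1E(U^s/s-\log\rho)\,W(1-s)\,s^d\,ds.
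\]
Then $Q_i:=Q[u_i]=\Omega(\phi_i)P_i$. The functional $\cE$ is nondecreasing. It is convex along subgeodesics of potentials that are uniformly Lipschitz in $t$.

\begin{lemma}\label{energy}
If $U$ is a $C^2$ potential with $HU\succ0$, then $\int Q[U]$ does not depend on $U$. For every potential $U'$,
\[
\cE(U')-\cE(U)\le\int(U'-U)\,Q[U].
\]
\end{lemma}

\begin{proof}
Use coordinates $v=e^{\zeta/2}(1,v')$. Then $U$ depends only on $y=\re\zeta$ and $v'$, and $DU=U_y$. The infimum defining $U^s$ is attained at the unique $y$ with $U_y=s$. So $U^s$ is $C^2$, and its complex Hessian in $v'$ is the Schur complement of the $\zeta\bar\zeta$ entry in the complex Hessian of $U$.

The change of variable $ds=U_{yy}\,dy$ now shows that $v\mapsto(DU(v),[v])$ maps $\det HU\,dv$, on $\{DU<1\}$, to
\[
\frac{\pi^d}{(d-1)!}\,s^{d-1}\,\mathrm{MA}(U^s/s-\log\rho)\,ds.
\]
The constant is found by taking $U=\rho$. This proves the first claim. The second follows from (a), since $(U')^s\le U'$ everywhere and $U^s=U$ on $\{DU=s\}$.
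\end{proof}

For each $s$, let $\varphi_t^s$ be the path given by (c) between $u_0^s/s-\log\rho$ and $u_1^s/s-\log\rho$. Let $u_t$ be the upper semicontinuous regularization of $\sup_ss(\varphi_t^s+\log\rho)$. This is a subgeodesic of potentials, Lipschitz in $t$ with constant $\sup|\eta|$. Its endpoints are $u_0$ and $u_1$, because $0<Du_i<1$ off the origin.

Let $\psi$ be its right derivative at $t=0$, which is a bounded function, and put $w=\eta-\psi$. Neither depends on $\Omega$. By convexity in $t$,
\begin{equation}\label{sandwich}
u_0+t\psi\le u_t\le u_0+t\eta.
\end{equation}
By construction, $\cE(u_t)\ge(1-t)\cE(u_0)+t\cE(u_1)$.\footnote{Indeed $u_t^s\ge s(\varphi_t^s+\log\rho)$ for every $s$, and $E$ is affine along $\varphi_t^s$.} Applying Lemma~\ref{energy} and letting $t\to0$ gives
\begin{equation}\label{tight}
\cE(u_1)-\cE(u_0)\le\int\psi\,Q_0.
\end{equation}

\begin{lemma}\label{wlow}
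We have $w\ge\|\nabla\eta\|^2/8$ everywhere.
\end{lemma}

\begin{proof}
Fix $p\in\C^d$ and $t\in(0,1)$. Let $\xi=\nabla\eta(p)/4$, and let $l$ be the affine tangent of $u_0$ at $p$. The function $\zeta\mapsto(u_{\re\zeta}-l)(p-(\zeta-t)\xi)$ is subharmonic on the strip $0<\re\zeta<1$, and grows at most linearly. On both boundary lines, the Hessian bound of Lemma~\ref{rep} shows that it is at most the harmonic function
\[
\|\xi\|^2\big(t^2-\re(\zeta^2)\big)+\big(\eta(p)-2(1-t)\|\xi\|^2\big)\re\zeta.
\]
The maximum principle at $\zeta=t$ gives $u_t(p)-u_0(p)\le t\big(\eta(p)-2(1-t)\|\xi\|^2\big)$. Divide by $t$ and let $t\to0$.
\end{proof}

\subsection{Perturbation of the geodesic}

Let $\cB=\sum_{j,k}\bar v_jv_k\partial_j\bar\partial_k+D$. It is the symmetrized product of the divergence-free fields $\bar v\cdot\partial$ and $v\cdot\bar\partial$, so it is self-adjoint.

\begin{proposition}\label{comp}
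Let $k\ge0$ be smooth, bounded and circular, and let $\lambda\in[0,1/10]$. Put $f_i=\rho+\lambda m_i$ and
\[
\cT=\tfrac d{d\delta}Q[u_0+\delta f_0]\big|_{\delta=0}+\cG^*(kQ_0)+\lambda\cB Q_0.
\]
There is a measure $\Pi(dp,dv)$ with marginals $Q_0$ and $Q_1$ such that
\begin{align*}
\int f_1Q_1-\int f_0Q_0\ \ge{}&\int(\eta-w)\cT+\int\Big(\frac w{20}-\lambda D\eta\Big)Q_0\\
&+\int\Big(\frac{\|v-p\|^2}4-k(p)\chi(v)\Big)d\Pi.
\end{align*}
\end{proposition}

\begin{proof}
We use Kantorovich duality \cite[Theorem~5.10]{V}, and average the dual functions over the circle. It then suffices to prove the inequality with its last integral replaced by $-\int aQ_1-\int bQ_0$. Here $a$ is any bounded continuous circular function, and
\[
b(p)=\sup_v\big\{k(p)\chi(v)-a(v)-\|v-p\|^2/4\big\}.
\]
Put $\beta=1/10$, $U_0=u_0+\delta f_0$ and $U_1=u_1+\delta(f_1+a)$. In this proof, $o(1)$ refers to $\delta\to0^+$. We have $Hm_0=\int xx^\top(1-3|z|^2+|z|^4)e^{-|z|^2}d\nu\succeq-I_d$, so $Hf_0\succeq I_d/2$. Fix a centered ball $B$ containing the support of $Q_0$ in its interior.

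\emph{Step 1: averaging operators.} Let $L=1+2\sup k$. Let $G$ be a standard complex Gaussian vector and $\vartheta$ a uniform angle. For $p\in B$, define
\begin{align*}
T_pu(v)={}&\Big(1-\frac{k(p)}L-\lambda-\beta\delta\Big)u(v)+\frac{k(p)}L\,\E\,u\big(\sqrt{1+L\delta}\,v+\sqrt{L\delta/d}\,G\big)\\
&+\lambda\,\E\,u\big(\sqrt{1+\delta}\,v+\sqrt\delta\,e^{i\vartheta}\bar p\big).
\end{align*}
The coefficients are nonnegative, so $T_p$ preserves subgeodesics. Since $M_i$ is real, $\bar p^*M_i\bar p=p^*M_ip$. Taylor's formula therefore gives
\[
\delta^{-1}(T_pu_i-u_i)=k(p)\cG u_i+\lambda(p^*M_ip+Du_i)-\beta u_i+o(1),
\]
uniformly in $v\in\C^d$ and $p\in B$. For $i=0$, the convergence also holds in $C^2$ on bounded sets.

Expand $e^{-|p\cdot x|^2}$ around $z=v\cdot x$, using that its Hessian has norm at most $2$. By isotropy,
\[
p^*M_i(v)p+Du_i(v)=m_i(v)+Du_i(p)+r_i,\qquad|r_i|\le2\|v-p\|^2.
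\]
Let $l_p$ be the real affine function such that $T_pu_0+l_p$ and $U_0$ agree to first order at $p$. Write $r=\|v-p\|$. The last two displays and the Hessian bound on $u_i$ give
\begin{align*}
\delta^{-1}(T_pu_0+l_p-U_0)(v)\le{}&(-1+2\lambda+\beta+o(1))r^2,\\
\delta^{-1}(T_pu_1+l_p-U_1)(v)\le{}&(-1+2\lambda+\beta+o(1))r^2+\beta\|\nabla\eta(p)\|r\\
&+k(p)\chi(v)-a(v)+\lambda D\eta(p)-\beta\eta(p)+o(1).
\end{align*}
Use $\|\nabla\eta\|r\le\|\nabla\eta\|^2/16+4r^2$ and $2\lambda+5\beta<3/4$. For small $\delta$ we obtain
\begin{equation}\label{ends}
T_pu_0+l_p\le U_0,\qquad T_pu_1+l_p-\delta b_\delta(p)\le U_1,
\end{equation}
where $b_\delta=b+\lambda D\eta-\beta\eta+\beta\|\nabla\eta\|^2/16+o(1)$, and the $o(1)$ does not depend on $p$.

\emph{Step 2: a new subgeodesic.} Let $C=\sup|f_1+a-f_0|$, which is finite. Let $\tilde u_t$ be the regularized supremum of the subgeodesics
\[
u_t+\delta f_0-Ct\delta\qquad\text{and}\qquad T_pu_t+l_p-t\delta b_\delta(p)\quad(p\in B).
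\]
The circle action permutes this family. Hence $\tilde u_t$ is a subgeodesic of potentials, and it is uniformly Lipschitz in $t$. By \eqref{sandwich} and \eqref{ends},
\[
U_0+t\psi_\delta\le\tilde u_t\le(1-t)U_0+tU_1,
\]
where $\psi_\delta(p)=T_p\psi(p)-\delta b_\delta(p)$ on $B$, and $\psi_\delta=\psi-C\delta$ elsewhere.

Let a prime denote convolution with a smooth radial probability density of small support. For small $t$, the function $U_0'+t\psi_\delta'$ is a smooth potential with positive definite complex Hessian. Lemma~\ref{energy}, monotonicity and convexity give
\[
\int\psi_\delta'\,Q[U_0'+t\psi_\delta']\le\frac{\cE(U_0'+t\psi_\delta')-\cE(U_0')}t\le\cE(\tilde u_1')-\cE(U_0').
\]
By Lemma~\ref{energy} again,
\[
\cE(\tilde u_1')\le\cE(u_1)+\int(U_1'-u_1)Q_1,\qquad\cE(U_0')\ge\cE(U_0)\ge\cE(u_0)+\delta\int f_0\,Q[U_0].
\]
Let $t\to0$, then shrink the support of the kernel, and use \eqref{tight}. This yields
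\[
\int(f_1+a)Q_1-\int f_0\,Q[U_0]\ge\frac1\delta\Big(\int\psi_\delta\,Q[U_0]-\int\psi\,Q_0\Big).
\]

\emph{Step 3: the limit.} The function $Q[U_0]$ is smooth in $(\delta,p)$ and supported in $B$. Transpose onto it the averages appearing in $T_p\psi(p)$. The right side then converges to
\[
\int\psi\,\cT+\int\Big(\beta w-\frac\beta{16}\|\nabla\eta\|^2-\lambda D\eta-b\Big)Q_0.
\]
Lemma~\ref{wlow} finishes the proof.
\end{proof}

When $\lambda=0$, the weight $\Omega$ need not vanish near $0$ in the following two cases. In each, we multiply $\Omega$ by a smooth cutoff at scale $s_0\to0$, and use dominated convergence in the dual inequality.
\begin{itemize}
\item The function $k$ has compact support and $n\ge d+3$. By \eqref{stein}, $|\cT|$ is dominated by a multiple of $(1+\rho)P_{\nu,n-1}$, which is integrable by \eqref{known}.
\item The function $k$ is constant and $n\ge3d+5$. Then $|\cT|$ is dominated by a multiple of $(1+\rho)\phi_0^{n-d-2}$, which is integrable by \eqref{gauss}.
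\end{itemize}

\section{Proof of Theorem~\ref{stab}}

In this section, constants depend only on $\gamma$, and $o(1)$ refers to $n\to\infty$. Put
\[
\eps=\frac dn,\quad\phi_*=1-\eps,\quad\rho_*=\frac\eps{\phi_*},\quad\tau=\frac{1+\phi_*^2}{1+\phi_*}<1,\quad\Lambda=\frac{\rho_*}\tau,\quad k_*=\frac{2\eps}{1+\phi_*^2}.
\]
These values are chosen so that
\begin{equation}\label{const}
1-\Lambda\phi_*=\frac{\phi_*^2k_*}\eps>0,\qquad(1-\Lambda\phi_*)\frac{1+\phi_*}{\phi_*^3}=\frac{2\Lambda}\eps,\qquad\rho_*-k_*=\Lambda\rho_*(1-\tau).
\end{equation}

\subsection{Preliminary estimates}

\begin{lemma}\label{apriori}
We have $\cV=o(1)$ and $\E\|S_n^{-1}\|=o(1)$.
\end{lemma}

\begin{proof}
Let $A=S_n^{-1}$, $X=X_{n+1}$, $\alpha=X^\top AX$ and $\alpha_*=d/(n-d+1)$. By the Sherman--Morrison formula and exchangeability,
\[
\E\frac{AXX^\top}{1+\alpha}=\E[S_{n+1}^{-1}XX^\top]=\frac{I_d}{n+1}.
\]
Taking the trace gives $\E(1+\alpha)^{-1}=(1+\alpha_*)^{-1}$. It follows that
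\[
\E\frac{(\alpha-\alpha_*)^2}{1+\alpha}=F_n(\mu)-\alpha_*=o(1),\qquad\E A-\frac{\alpha_*}dI_d=\E\Big[\frac{\alpha-\alpha_*}{1+\alpha}AXX^\top\Big].
\]
By Cauchy--Schwarz, $\E|\alpha-\alpha_*|=o(1)$. For an orthogonal matrix $O$ we have $|X^\top OAX|^2\le\alpha\,X^\top OAO^\top X$, and the last factor has mean $F_n(\mu)$. By Cauchy--Schwarz again, $\E A-\alpha_*I_d/d$ has trace norm $o(1)$. Therefore
\[
\alpha_*\int|R-1|\,d\mu\le\E\big|X^\top(\E A)X-\alpha_*\big|+o(1)\le\E|\alpha-\alpha_*|+o(1)=o(1).
\]
Next, $\E[X^\top A^2X/(1+\alpha)]=F_n(\mu)-F_{n+1}(\mu)=o(1)$ by \eqref{known}. Let $\theta$ be a unit top eigenvector of $A$, so that $\E\|A\|=\E[\|A\|(\theta\cdot X)^2]$. Splitting according to whether $\alpha\le2\alpha_*$ gives
\[
\E\|A\|\le\big(\E[X^\top A^2X;\,\alpha\le2\alpha_*]\big)^{1/2}+2\E|\alpha-\alpha_*|=o(1).\qedhere
\]
\end{proof}

We now describe $P_0$. Put $q=|v\cdot v|^2=(\rho_1-\rho_2)^2$, so that $g^{-2}=(1+\rho)^2-q$.

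\begin{lemma}\label{ref}
Fix $A>0$. On $\{\rho\le A\}$ we have $\phi_0=g+O(1/d)$ and $P_0=C_{n,d}\,g^ne^{O(1)}$, where $C_{n,d}$ is a constant. The error terms are functions of $(\rho,q)$, and their derivatives of each fixed order satisfy the same bounds.

Under $P_0$, for each fixed $r$, the variables $\rho$, $1/\phi_0$, $nq$ and $\sqrt n(\phi_0-\phi_*)$ are bounded in $L^r$ for large $n$. Moreover $\rho-\rho_*\to0$ in $L^r$.
\end{lemma}

\begin{proof}
Under $\nu$, the variable $Z=(x_1^2+x_2^2)/2$ has density $(1-2/d)(1-2s/d)_+^{d/2-2}$. It differs from $e^{-s}$ by $O(1/d)$ in every polynomially weighted $L^1$ norm. With $\vartheta$ a uniform angle,
\[
\phi_0=\E e^{-Z(\rho+\sqrt q\cos\vartheta)}.
\]
The average over $\vartheta$ is an entire function of $q$, and an exponential $Z$ gives the value $g$. This proves the first expansion.

We have $a_j=-\partial_{\rho_j}\log\phi_0$ for $j=1,2$, so $a_1+a_2$ and $a_1a_2$ are smooth in $(\rho,q)$. The other $a_j$ equal $(d-a_1-a_2)/(d-2)$. Since $P_0$ is proportional to $\phi_0^n\prod a_j$, the second expansion follows.

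The bounds on $\phi_0$ follow from its Beta law. Given $S_n$, the $r$-th moments of $\rho$ and $q$ are at most $C_r(\tr S_n^{-1})^r$ and $C_r(\tr S_n^{-2})^r$. These are convex in $S_n$, so by Jensen's inequality we may pass to a Gaussian design. There $(S_n^{-1})_{11}$ has the law of $1/\chi^2_{n-d+1}$, and $(S_n^{-2})_{11}/(S_n^{-1})_{11}^2$ has the law of $1+\chi^2_{d-1}/\chi^2_{n-d+2}$. This gives the bounds on $\rho$ and $nq$. The last claim follows from the first expansion and the formula for $g$.
\end{proof}

\subsection{An inequality from rotations}

For a continuous function $\Theta:[0,1]\to[0,1]$, put $\tilde\Theta(s)=s\int_0^1\Theta(sr)r^{n-d}dr$. Define
\[
\Phi(v,x)=R\big[\rho e^{-|z|^2}+\re\big((v\cdot v)\,\e_{zz}(z)\big)\big]-\tfrac2d|z|^2e^{-|z|^2}-\big(1-\tfrac2d\big)\big(1-e^{-|z|^2}\big).
\]

\begin{lemma}\label{rot}
For every bounded function $h$ of $x$,
\begin{equation}\label{rot1}
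\iint\Big[(1+2h)\,\Phi\,\Theta(\phi_1)+h^2R\rho e^{-|z|^2}\Big]P_1\,d\mu+\int h^2\Big(R\,\E\|S_n^{-1}\|+\frac2d\Big)d\mu\ge0.
\end{equation}
Equality holds if $\mu=\nu$ and $h=0$. Moreover,
\begin{equation}\label{rot2}
\iint\re\big((v\cdot v)\,\e_{zz}\big)\,\Theta(\phi_1)P_1\,d\mu=-\int\rho\,\tilde\Theta(\phi_1)P_1.
\end{equation}
\end{lemma}

\begin{proof}
Let $L$ range over the fields $x_j\partial_k-x_k\partial_j$ with $j<k$. Then
\[
\sum_LL^2=\|x\|^2\Delta_x-(x\cdot\nabla_x)^2-(d-2)\,x\cdot\nabla_x,\qquad\text{so}\qquad\sum_LL^2\e(v\cdot x)=2d\,\Phi.
\]
In particular $\int\Phi\,d\nu=0$, which is the equality case. For bounded $f$ and $f'$, set
\[
\xi_{L,f}(v)=\bar\partial\int f\,L\e(v\cdot x)\,d\mu,\qquad I_\Theta(f,f')=\sum_L\re\int\xi_{L,f}^*M_1^{-1}\xi_{L,f'}\,\Theta(\phi_1)P_1.
\]
Clearly $0\le I_\Theta(f,f)\le I_1(f,f)$.

We first compute $I_1$. By Cauchy--Binet, $P_1M_1^{-1}=n\pi^{-d}\,\E[\operatorname{adj}(S_{n-1})e^{-v^*S_{n-1}v}]$. Fix $S=S_{n-1}$, and let $V$ be complex Gaussian with covariance $S^{-1}$. We claim that
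\[
\E\big[\bar\partial\e(V\cdot x)^*S^{-1}\bar\partial\e(V\cdot x')\big]=-\log(1-r^2),\qquad r=\frac{x^\top S^{-1}x'}{\sqrt{(1+x^\top S^{-1}x)(1+x'^\top S^{-1}x')}}.
\]
Indeed, $\e_z(z)=\E[1/(z+G)]$ for a standard complex Gaussian $G$. For standard complex Gaussians $G,G'$ with real correlation $r$, conditioning on $G$ gives $r\,\E[1/(G\bar G')]=-\log(1-r^2)$. The claim follows.

The function $\log(1-r^2)$ differs from $\log\det(S+xx^\top+x'x'^\top)$ by terms that each depend on only one of $x,x'$. Put $A=S_{n+1}^{-1}$ and $p_{ij}=X_i^\top AX_j$. Applying $L$ in both variables and summing over $L$, we get
\begin{gather*}
I_1(f,f')=\frac2{n+1}\,\E\sum_{i\ne j}f(X_i)f'(X_j)J_{ij},\\
J_{ij}=(X_i\cdot X_j)\big(p_{ij}\tr A+X_i^\top A^2X_j\big)-p_{ij}^2-p_{ii}p_{jj}.
\end{gather*}
These terms are integrable, because $|J_{ij}|\le(\|X_i\|^2+\|X_j\|^2)\tr A+2$ and deleting a point increases $\tr A$.

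The determinant is invariant under a simultaneous rotation of all points. So the sum of the actions of $L$ on the points $j\ne i$ equals minus its action on the point $i$. With Lemma~\ref{rep}(iii), this proves, for $\Theta=1$,
\begin{equation}\label{lin}
I_\Theta(f,1)=2d\iint f\,\Phi\,\Theta(\phi_1)P_1\,d\mu.
\end{equation}
Since $\phi_1^jP_1$ is proportional to $P_{\mu,n+j}$, the identity \eqref{lin} holds for polynomial $\Theta$. By density it holds for continuous $\Theta$.

Write $h_i=h(X_i)$. We have $(p_{ij})\preceq I$ and $(X_i^\top A^2X_j)\preceq\|A\|I$. Hence
\[
\sum_{i,j}h_ih_jJ_{ij}\le(\tr A+\|A\|)\sum_ih_i^2\|X_i\|^2,\qquad\text{while}\qquad J_{ii}\ge p_{ii}\|X_i\|^2\tr A-2.
\]
By Lemma~\ref{rep}(iii), $I_1(h,h)/(2d)$ is therefore at most the sum of the terms containing $h^2$ in \eqref{rot1}. Now \eqref{rot1} follows from \eqref{lin} and
\[
0\le I_\Theta(1+h,1+h)\le I_\Theta(1+2h,1)+I_1(h,h).
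\]

Finally, apply $\Delta_x$ to the second identity of Lemma~\ref{rep}(iii), and use the third. This shows that, given $S_n$, the mean of $\re((V\cdot V)\,\e_{zz}(V\cdot x))$ is $-x^\top(S_n+xx^\top)^{-2}x$. Its average over $S_n$ and $x\sim\mu$ is
\[
-\frac{F_{n+1}(\mu)}{n+1}=-\frac1{n-d+1}\int\rho\,\phi_1P_1.
\]
This is \eqref{rot2} for $\Theta=1$, and the general case follows as for \eqref{lin}.
\end{proof}

\subsection{Control of the first variation}\label{first}

Since $\Lambda\phi_*<1$, we can fix $c_0>0$ and a smooth $\Theta:[0,1]\to[0,1]$, independent of $n$, with the following properties. The function $\Theta$ equals $1$ near $1-\gamma$, vanishes near $0$, and satisfies $\Lambda s\Theta(s)\le1-2c_0$ for large $n$. The function $\tilde\Theta$ and its derivatives are then $O(1/n)$. Put
\[
\Omega(s)=1-\Lambda\big(s\Theta(s)-\tilde\Theta(s)\big),\qquad\Omega_1=c_0\Theta,\qquad\Omega_2=\Omega-\Omega_1\in[c_0,2].
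\]
We apply Proposition~\ref{comp} twice.
\begin{itemize}
\item First with weight $\Omega_1$, with $\lambda=2\Lambda/(c_0d)$ and $k=0$.
\item Then with weight $\Omega_2$, with $\lambda=0$, and with $k/\Omega_2(\phi_0)$ in place of $k$. Here $k\ge0$ is a compactly supported function of $(\rho,q)$, to be chosen.
\end{itemize}
Let $\Pi$ be the second coupling, and write the sum of the two functions $\cT$ as $-\cR P_0$. For an expression $f$ in $(\phi,m,v)$, write
\[
[\![f]\!]=\int f(\phi_1,m_1,v)P_1-\int f(\phi_0,m_0,v)P_0.
\]
Inside these brackets, weights are evaluated at $\phi$. Adding the two inequalities gives
\begin{equation}\label{sum}
\begin{split}
[\![\Omega\rho+\tfrac{2\Lambda}d\Theta m]\!]\ge{}&\int\Big[\Big(\cR+\frac{c_0}{20}\Big)w-\cR\eta-\frac{2\Lambda}d\Theta(\phi_0)D\eta\Big]P_0\\
&+\int\Big[\frac{\|v-p\|^2}4-\frac{k(p)\chi(v)}{\Omega_2(\phi_0(p))}\Big]d\Pi.
\end{split}
\end{equation}

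\begin{lemma}\label{symbol}
One can choose $k\ge0$, with support and derivatives bounded uniformly in $n$, so that $k(\rho_*,0)=k_*$ and
\[
\inf\cR\ge-o(1),\qquad\int(1+\rho)|\cR|P_0=o(1).
\]
\end{lemma}

\begin{proof}
Fix a large $A$. The function $k$ will be supported in $\{\rho<A\}$. For $\rho\ge A$, \eqref{gauss} shows that $\phi_0$ lies below the support of $\Theta$. There $\cR=(n-d)\rho/\phi_0-\tr M_0^{-1}$, which belongs to $[0,n\rho/\phi_0]$ by \eqref{stein}. By Lemma~\ref{ref}, this region contributes $o(1)$ to the integral.

On $\{\rho\le A\}$, put
\[
\bar c=\frac{c_1+c_2}2=(1+\rho)g^2,\quad\xi=\phi_*-\bar c,\quad y=\frac{(c_1-c_2)^2}4=qg^4,\quad\cZ=\xi-\xi^2-y.
\]
Then $g^2=\bar c^2-y$. The pair $(\xi,y)$ forms smooth coordinates, which vanish at the \emph{center} $(\rho,q)=(\rho_*,0)$. From $\bar\partial\log g=-(c_jv_j)_j$ and $\rho_jc_j=(1-c_j)/2$ we get
\begin{gather*}
\|\bar\partial\log g\|^2=\bar c-\bar c^2-y,\qquad D\log g=\bar c-1,\\
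|v\cdot\bar\partial\log g|^2=y,\qquad d^{-1}\Delta\log g=-\bar c+O(1/d).
\end{gather*}
Also $\phi_*\rho-\eps=(\xi\bar c+y)/g^2$. Lemma~\ref{ref} now gives
\[
\frac{\cG^*(kP_0)}{P_0}=\frac{nk}\eps\cZ+O(1),\qquad\frac{\cB(\Theta(\phi_0)P_0)}{d\,P_0}=\frac n\eps\Theta(g)y+O(1).
\]
The derivative of $Q[u_0+\delta f]$ at $\delta=0$ is
\[
\big[W(\phi_0)\tr(M_0^{-1}Hf)-W'(\phi_0)Df\big]\det M_0.
\]
For $f=m_0/d$ this is $O(1)P_0$. For $f=\rho$ and the weight $\Omega$, it is $-[n\Omega(g)(\phi_*\rho-\eps)/g+O(1)]P_0$. Altogether, $\cR=n\cR_0+\cR_1$, where
\[
\cR_0=\cN-\frac k\eps\cZ,\qquad\cN=\big(1-\Lambda g\Theta(g)\big)\frac{\xi\bar c+y}{g^3}-\frac{2\Lambda}\eps\Theta(g)y.
\]
The remainder $\cR_1$ is bounded and Lipschitz in $(\rho_1,\rho_2)$, uniformly in $n$.

On $\{\cZ\ge0\}$ we have $\xi\ge\xi^2+y$ and $g\le\bar c\le\phi_*$. Thus, by the second identity in \eqref{const},
\[
\cN\ge(1-\Lambda\phi_*)\frac{\xi^2\bar c+(1+\bar c)y}{\bar c^3}-\frac{2\Lambda}\eps y\ge(1-\Lambda\phi_*)\xi^2.
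\]
So $\cN>0$ on $\{\cZ\ge0\}$, except at the center.

Near the center, \eqref{const} gives $\cN=(k_*/\eps)(\xi-y)+O(\xi^2+y^2)$. In the coordinates $(\cZ,y)$ we can therefore write
\[
\cN=\cN_0(y)+\kappa\cZ,\qquad\cN_0(y)=O(y^2),
\]
where $\kappa$ is smooth and equals $k_*/\eps$ at the center. By the previous paragraph, $\cN_0(y)>0$ for $y>0$. Take $k=\eps(\kappa-\cZ^3)$ near the center, so that $\cR_0=\cN_0(y)+\cZ^4$ there.

Near any other point, a constant $k$ makes $\cR_0$ positive. Take $k=0$ if $\cN>0$, which includes the points near $\rho=A$. Otherwise $\cZ<0$, and we take $k$ large. Since $\cR_0$ is affine in $k$, a partition of unity combines these choices. The construction is uniform for $\eps$ near $\gamma$.

We now have $0\le\cR_0\le C((g-\phi_*)^4+q^2)$ on $\{\rho\le A\}$. By Lemma~\ref{ref}, the integral of $n\cR_0P_0$ over this set is $o(1)$. On the other hand, $\int\cR P_0=0$, by Lemma~\ref{energy} and because $\cG1=\cB1=0$. As $P_0$ concentrates at the center, the value of $\cR_1$ there must be $o(1)$. Both claims follow, since $\cR_1$ is Lipschitz and $n\cR_0\to\infty$ uniformly outside any neighborhood of the center.
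\end{proof}

\subsection{Control of the radial terms}

Let
\[
\Gamma=\cV+\int wP_0+\int\|v-p\|^2d\Pi.
\]
We consider functions $\chi_f(v)=\int f(R)\kappa(z)\,d\mu$ with the following properties. The kernel $\kappa$ is one of $1$, $e^{-|z|^2}$, $|z|^2e^{-|z|^2}$ and $\e_{zz}$; for each of these, $\kappa$ and $(1+|z|)\nabla\kappa$ are bounded. The function $f$ satisfies $|f(R)|\le C|R-1|$ and has a bounded second derivative on $[0,2]$.

We also consider coefficients $\theta(s,v)$ that are invariant under real rotations of $v$ and satisfy
\begin{equation}\label{coef}
\begin{gathered}
|\theta(s,v)-\theta(s',p)|\le C(1+\|p\|)^2\big(|s-s'|+\|v-p\|\big)+C\|v-p\|^2,\\
\int|\theta(\phi_0,\cdot)|^2P_0=o(1).
\end{gathered}
\end{equation}

\begin{lemma}\label{radial}
Under these conditions,
\[
\int\theta(\phi_0(p),p)\,\chi_f(v)\,d\Pi=o(1)\Gamma,\qquad\int\theta(\phi_1,\cdot)\,\chi_f\,P_1=o(1)\Gamma.
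\]
\end{lemma}

\begin{proof}
Split the integral defining $\chi_f$ at $|R-1|=1$. By isotropy and Cauchy--Schwarz, the first part has supremum and Lipschitz constant at most $C\sqrt{\cV}$. The second part is bounded by $C\cV$.

The average of $\chi_f$ over the $SO(d)$-orbit of $p$ has the form $\int f(R)\kappa_p(R)\,d\mu$, with $\kappa_p$ and $R\kappa_p'$ bounded. Since $\int(R-1)\,d\mu=0$, this average is $O(\cV)$. The Poincar\'e inequality on $SO(d)$ has constant $O(1/d)$. Hence the quadratic mean of $\chi_f$ on the orbit is at most $C(\cV+\|p\|\sqrt{\cV/d})$.

Write $\theta_0=\theta(\phi_0(p),p)$ and $\theta_1=\theta(\phi_1(v),v)$. Put $r=\|v-p\|+\|\nabla\eta(p)\|$, so that $\int r^2d\Pi\le C\Gamma$ by Lemma~\ref{wlow}. Then
\[
\int\theta_0\chi_f(p)\,d\Pi=o(1)\cV,\qquad\int|\theta_0|\,|\chi_f(v)-\chi_f(p)|\,d\Pi\le o(1)\big(\sqrt{\cV\Gamma}+\cV\big).
\]
This proves the first claim.

Next, $\phi_1$ is $1$-Lipschitz and $\phi_1-\phi_0=-D\eta$. So $|\phi_1(v)-\phi_0(p)|\le(1+\|p\|)r$, and
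\[
|\theta_1-\theta_0|\,|\chi_f(v)|\le C(1+\|p\|)^3r\Big(|\chi_f(p)|+\cV+\sqrt{\cV}\min(r,1)\Big)+C\sqrt{\cV}\,r^2.
\]
Each term integrates to $o(1)\Gamma$, by Cauchy--Schwarz and Lemmas~\ref{apriori} and~\ref{ref}. For the term containing $\min(r,1)$, bound the minimum by $r$ when $\|p\|^2\le2\rho_*$, and by $1$ otherwise. Thus $\int\theta_1\chi_f(v)\,d\Pi=o(1)\Gamma$. Applying this to $\theta/\Omega_2$ gives the second claim.
\end{proof}

\subsection{Conclusion of the proof}

Let $\ell(x)=1-\int e^{-|z|^2}P_1\in[0,1]$. This is the expected leverage of $x$ when it is added to the sample.

Since $\int(R-1)\,d\mu=0$, the average of $\eta$ over an orbit is
\[
\int\big[u_0(\sqrt R\,v)-u_0(v)\big]d\mu=O((1+\rho)\cV).
\]
Likewise, the orbit average of $D\eta$ is $O(\cV)$. We insert these bounds and Lemma~\ref{symbol} in \eqref{sum}. In its last term, we use Lemma~\ref{radial} to replace $k/\Omega_2$ by $k_*/\Omega_2(\phi_*)$, and then to replace the marginal $\Omega_2(\phi_1)P_1$ by $\Omega_2(\phi_*)P_1$. For some $c>0$, this gives
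\begin{equation}\label{one}
[\![\Omega\rho+\tfrac{2\Lambda}d\Theta m]\!]\ge c(\Gamma-\cV)-k_*\int(R-1)(1-\ell)\,d\mu-o(1)\Gamma.
\end{equation}

Now use Lemma~\ref{rot} with
\[
h=\big(1+\tau(R-1)\big)^{-1/2}-1,
\]
which is bounded because $\tau<1$. The last integral in \eqref{rot1} is $o(1)\cV$ by Lemma~\ref{apriori}.

In the first integral, write $R(1+2h)=1+f$, and consider first the terms containing neither $f$ nor $h$. By \eqref{rot2}, they sum to the integral against $P_1$ of
\[
(\phi_1\Theta-\tilde\Theta)\rho-\tfrac2d\Theta m_1-\big(1-\tfrac2d\big)\Theta\,(1-\phi_1),
\]
with the weights evaluated at $\phi_1$. This integral vanishes when $\mu=\nu$. By the Beta law, the contribution of its last term does not depend on $\mu$.

In the remaining terms, Lemma~\ref{radial} allows us to replace the coefficients
\[
\Theta\rho,\quad\rho,\quad\Theta,\quad\Theta\,(v\cdot v),\quad\Theta/d\qquad\text{by}\qquad\rho_*,\quad\rho_*,\quad1,\quad0,\quad0.
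\]
Indeed, each difference satisfies \eqref{coef} by Lemma~\ref{ref}. We obtain
\begin{equation}\label{two}
[\![(\phi\Theta-\tilde\Theta)\rho-\tfrac2d\Theta m]\!]\ge\int\Big[2h\ell-\rho_*\big(R(1+h)^2-1\big)(1-\ell)\Big]d\mu-o(1)\Gamma.
\end{equation}

Add $\Lambda$ times \eqref{two} to \eqref{one}. The left side becomes $[\![\rho]\!]=F_n(\mu)-F_n(\nu)$. On the right, add $\rho_*\int(R-1)\,d\mu=0$. By the third identity in \eqref{const}, the total integrand against $\mu$ is
\[
\Lambda\ell\big[2h+\tau(R-1)\big]+\Lambda\rho_*(1-\ell)\,\frac{\tau(1-\tau)(R-1)^2}{1+\tau(R-1)}.
\]
The bracket is twice the gap between the strictly convex function $h$ and its tangent at $R=1$. Both the bracket and the fraction are therefore at least a constant times $\min\{(R-1)^2,|R-1|\}$. The same holds for the integrand, whatever the value of $\ell\in[0,1]$.

Hence $F_n(\mu)-F_n(\nu)\ge(c'-o(1))\Gamma$ for some $c'>0$. Lemma~\ref{wlow} completes the proof.\qed

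\section{Proof of Proposition~\ref{small}}

In this section, constants are absolute and $\eps=d/n$ is small. Apply Proposition~\ref{comp} with $\Omega=1$, $\lambda=0$ and the constant $k=\eps/(1-\eps)^2$. This gives
\begin{equation}\label{three}
F_n(\mu)-F_n(\nu)\ge\int\Big[\Big(\cR+\frac1{20}\Big)w-\cR\eta\Big]P_0+\int\Big[\frac{\|v-p\|^2}4-k\chi(v)\Big]d\Pi,
\end{equation}
where now $\cR=(n-d)\rho/\phi_0-\tr M_0^{-1}-k\,\cG^*P_0/P_0$.

\paragraph{The first variation.}
We show that $\cR\ge-C\eps$. We have $\cG\phi_0=-\phi_0$ and $\cG M_0=-M_0$. By concavity of $\log$ and $\log\det$, it follows that $\cG\log P_0\le-n$.

In the basis used for \eqref{stein}, $\bar\partial\log P_0=-(b_jv_j)_j$, where
\[
b_j=(n-d)a_j+b_j',\qquad b_j'=\sum_i\frac{\E_v[x_i^2x_j^2]}{a_i}\le da_j+e_j,\qquad e_j=2\E_v[x_j^2|z|^2].
\]
Note that $a_j\le1/\phi_0$ and $e_j\le\min(6\rho,1)/\phi_0$. Since
\[
\cG^*P_0/P_0=\cG\log P_0+d^{-1}\|\bar\partial\log P_0\|^2-2D\log P_0-d,
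\]
we get
\begin{equation}\label{Rlow}
\cR\ge\frac{(n-d-2)\rho-d}{\phi_0}-k\Big[\frac1d\sum\rho_jb_j^2+2\sum\rho_jb_j-n-d\Big].
\end{equation}

\emph{Large $\rho$.} Chebyshev's association inequality gives $\sum\rho_ja_j\le\rho$ and $\sum\rho_jb_j'\le d\rho$. Hence $\phi_0\sum\rho_jb_j'^2\le d(d+1)\rho$. By Bessel's inequality and association,
\[
\phi_0\sum\rho_ja_j^2\le\frac1{\phi_0}\int|z|^2e^{-2|z|^2}d\nu\le\rho\,\frac{\phi_0(\sqrt2v)}{\phi_0(v)}\le\rho\,e^{-\rho/(1+4\rho)}.
\]
The last step integrates $-D\log\phi_0=\sum\rho_ja_j\ge\rho/(1+2\rho)$, which follows from \eqref{stein}. Using also $\phi_0\ge1-\rho$ and $k(n+d)\ge d$, we deduce from \eqref{Rlow} that
\[
\phi_0\cR\ge n\rho\big(1-e^{-\rho/(1+4\rho)}-C\eps\big).
\]
This is nonnegative for $\rho\ge A\eps$, where $A$ is a large constant.

\emph{Small $\rho$.} For $\rho\le A\eps$, \eqref{stein} gives $a_j=c_j+O(1/n)$ and $0\le b_j\le nc_j+O(1)$. Integrating along rays gives $\phi_0=g\,(1+O(\eps/n))$. In the notation of Section~\ref{first}, \eqref{Rlow} becomes
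\[
\cR\ge n\Big[\frac{\xi\bar c+y}{g^3}-\frac{\cZ}{\phi_*^2}\Big]-C\eps\ge n(\phi_*-g)\Big[\frac1{g^2}-\frac1{\phi_*^2}\Big]-C\eps\ge-C\eps.
\]
The second inequality uses $\xi\bar c+y=\phi_*\bar c-g^2$ and $\bar c\ge g$.

\paragraph{The radial terms.}
Let $\alpha=X_{n+1}^\top S_n^{-1}X_{n+1}$, for a sample from $\nu$. By \eqref{known}, $\E\alpha\le2\eps$. Also $\E[1/\alpha]\le\E[X_{n+1}^\top S_nX_{n+1}]/d^2=1/\eps$. So $\alpha\in[\eps/4,8\eps]$ with probability at least $1/2$. Put $\bar\phi=\E(1+\alpha)^{-1}=1-d/(n+1)$.

For fixed $x$, write $r=k(R-1)$, $z=p\cdot x$ and $z'=v\cdot x$. By isotropy, the last integral in \eqref{three} equals $\int I\,d\mu$, where
\[
I(x)=\int\Big[\tfrac14|z'-z|^2-r\big(e^{-|z'|^2}-\bar\phi\big)\Big]d\Pi.
\]
Under $\Pi$, the variable $|z|^2$ has the law of $R\alpha$ times an independent standard exponential variable. Let $r_0\le1/8$ be a small constant, and take $\eps$ small relative to $r_0$.

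If $|r|\le r_0$, use $|e^{-|z'|^2}-e^{-|z|^2}|\le2|z||z'-z|+|z'-z|^2$. This gives
\[
I(x)\ge r(R-1)\,\E\frac\alpha{(1+\alpha)(1+R\alpha)}-8r^2R\,\E\alpha\ge\big(c-16(\eps+r_0)\big)r^2,
\]
where $c>0$ does not depend on $r_0$.

Otherwise $r>r_0$, and $|z|^2\ge r/8$ with probability at least $1/(2e)$. On that event, either $|z'|$ or $|z'-z|$ is at least $|z|/2$. So the nonnegative quantity $\frac14|z'-z|^2+r(1-e^{-|z'|^2})$ has mean at least $c(r_0)r$, with $c(r_0)>0$. On the other hand, $r(1-\bar\phi)\le\eps r$. In both cases,
\[
I(x)\ge c'\min(r^2,|r|).
\]

Finally, the orbit average $\bar\eta$ of $\eta$ is nonpositive, by Jensen's inequality. With $s=(R-1)\alpha/(1+\alpha)$, Lemma~\ref{rep}(iii) gives
\[
-\int\bar\eta P_0=\int\E[s-\log(1+s)]\,d\mu\le C\int\min(r^2,|r|)\,d\mu.
\]
To see the inequality, note that $s-\log(1+s)$ is at most $s$ for $s\ge0$, and is always at most $(R-1)^2\alpha^2/(1+\alpha)$. Moreover $\E[\alpha^2/(1+\alpha)]=F_n(\nu)-d/(n+1)\le C\eps^2$.

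Since $\cR$ is rotation invariant and $\cR\ge-C\eps$, we get $-\int\cR\eta P_0\ge-C\eps\int\min(r^2,|r|)\,d\mu$. For small $\eps$, this is absorbed by $\int I\,d\mu$. The right side of \eqref{three} is then at least $\frac1{40}\int wP_0$, and Lemma~\ref{wlow} concludes.\qed

\section{Conclusion}

For large $n$ and $d/n$ bounded away from $1$, the best distribution-free lower bound for well-specified linear regression is exactly $\sigma^2F_n(\nu)$, and spherical covariates are essentially the only ones that attain it.

The threshold $n_0$ is not explicit. The proof also does not cover nearly square designs, such as those with $n-d$ bounded, because the coefficient $1-\Lambda\phi_*$ that supplies strict convexity tends to $0$ as $d/n\to1$. We leave open whether $\nu$ is optimal for every $n\ge d+2$.

\end{document}
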